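# ON THE ORDER OF INVERSE MOMENTS NEEDED FOR SYMMETRIC REGRESSIONS WITH ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Luo (2018) extended the second-order inverse regression methods from normal predictors to the quadratic variance ellipticity family. We determine how far such an extension can go. To each standardized elliptical distribution on $\mathbb R^p$ whose density is positive exactly on a ball, or everywhere, we attach an index $m\in\{1,2,\ldots,\infty\}$. It equals one precisely in Luo's family. A method that uses inverse moments of order less than $2m$, and is Fisher consistent for the central mean subspace in every regression, must miss every direction in which the regression is symmetric. The same holds for the central subspace when the dependence is sufficiently weak. Thus, outside Luo's family, no Fisher consistent second-order method for the central mean subspace recovers more than the iterative Hessian transformation. For $p\ge3$ and a known predictor distribution with finite $m$, an adjusted principal Hessian directions method attains the order $2m$. This order is $2J$ for a scale mixture of $J$ normals. For a power exponential distribution it is finite exactly when the shape parameter is rational. When the structural dimension $d$ is known and $p/2\le d<p$, we also show that, for a contaminated normal predictor, no finite order guarantees identification under the eigenvalue separation that suffices in Luo's family.

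*Key words and phrases:* Central mean subspace, central subspace, Fisher consistency, iterative Hessian transformation, lower bound, quadratic variance ellipticity family.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a projection that retains its information about a response $Y$. The central subspace $\mathcal S_{Y|X}$ (Cook (1998)) is the smallest column space of a matrix $\beta$ such that
$$Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X .$$
The central mean subspace $\mathcal S_{E(Y|X)}$ (Cook and Li (2002)) is the smallest one such that $E(Y|X)$ is a function of $\beta^{\mathsf T}X$. We call either space the target, and take $X$ to have mean zero and covariance matrix $I_p$.

Inverse regression methods estimate the target from a few moments. First-order methods, such as sliced inverse regression (Li (1991)), are valid for every elliptical predictor, but cannot detect symmetric dependence such as $Y=X_1^2+\varepsilon$. This motivated principal Hessian directions (pHd; Li (1992)), sliced average variance estimation (SAVE; Cook and Weisberg (1991)), and directional regression (DR; Li and Wang (2007)). With $(\tilde X,\tilde Y)$ an independent copy of $(X,Y)$, their kernel matrices are
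$$M_{pHd}=E\{Y(XX^{\mathsf T}-I_p)\},\qquad M_{SAVE}=E[\{I_p-\mathrm{var}(X|Y)\}^2],$$
$$M_{DR}=E\big([2I_p-E\{(X-\tilde X)(X-\tilde X)^{\mathsf T}|Y,\tilde Y\}]^2\big).$$

The usual justification of these methods needs a constant conditional variance of $X$. Luo (2018) showed that they can be adjusted when $X$ is elliptical and, for orthonormal $(\beta,\gamma)$ with $\beta\in\mathbb R^{p\times d}$,
$$\mathrm{var}(\gamma^{\mathsf T}X|\beta^{\mathsf T}X)=1-d\delta+\delta\|\beta^{\mathsf T}X\|^2 \tag{1.1}$$
for a constant $\delta$. This is the quadratic variance ellipticity family. The adjustment imposes no relation between $p$ and $d$.

Other approaches give something up. The iterative Hessian transformation (IHT; Cook and Li (2002, 2004)) is valid for all elliptical predictors, but starts from $E(XY)$ and so misses symmetric dependence. The median eigenvalue adjustment of Luo, Wang and Tsai (2009) requires $p>2d$. Related work includes the third-moment method of Yin and Cook (2003), and the adjustments of particular estimators for skew-elliptical mixtures in Guan, Xie and Zhu (2017) and Chen et al. (2018). Latourelle-Vigeant and Misiakiewicz (2026) study a different limitation, the sample size and computing time needed for multi-index models with spherical predictors in high dimensions.

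These results leave open whether some other use of second moments can detect symmetric dependence beyond (1.1) and, if not, how many moments are needed. We answer both questions for methods that are Fisher consistent in every regression. For the central mean subspace, when $p\ge3$ and the support condition in Section 2 holds, the least order is exactly $2m$, where $m$ is an index of the distribution of $X$. Table 1 gives examples. The lower bound holds even if the distribution of $X$ is known, and it extends to the central subspace under weak dependence. We know of no earlier result that determines this order for a general elliptical predictor.

Table 1. The least order at which a Fisher consistent method for the central mean subspace can detect a symmetric direction, for $p\ge3$.

| distribution of $X$ | least order |
|---|---|
| normal, Pearson Type II, multivariate $t$ | $2$ |
| Laplace, variance gamma, normal inverse Gaussian | $4$ |
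| scale mixture of $J$ distinct normals | $2J$ |
| power exponential with shape $r_1/r_2$ in lowest terms | $2(r_1+r_2-1)$ |
| power exponential with irrational shape | none |
| lognormal scale mixture of normals | none |

The bounds concern methods built from polynomial inverse moments of bounded order. They do not restrict methods that use other features of the data, such as those of Ma and Zhu (2012).

Section 2 introduces the index. Section 3 finds the best method of each order below $2m$, and Section 4 constructs a method of order $2m$. Section 5 gives lower bounds that persist when $d$ is small or known. Section 6 settles a conjecture of Luo (2018) on eigenvalue selection. Proofs are in the Appendix.

## 2. The Index of an Elliptical Distribution

Except in Section 6, we assume the following.

**(A)** $X$ is standardized and elliptical, $p\ge2$, and $X$ has a density that is positive on an open ball centered at the origin, possibly $\mathbb R^p$, and zero elsewhere.

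Both targets then exist (Cook (1998); Cook and Li (2002)). Let $\mathcal P_k$ be the space of real polynomials on $\mathbb R^p$ of degree at most $k$. Whenever we discuss order $k$, we assume $k\ge2$ and $E\|X\|^k<\infty$. For the central mean subspace we also assume $E\{|Y|(1+\|X\|^k)\}<\infty$.

We write $\Pi_V$ for the projection onto a subspace $V$, $H_\gamma=I_p-2\gamma\gamma^{\mathsf T}$ for the reflection along a unit vector $\gamma$, and $(x)_i=x(x+1)\cdots(x+i-1)$. Matrix norms are operator norms unless stated otherwise. An eigenspace always means the whole eigenspace of an eigenvalue. The matrix $M_{pHd}$ commutes with every orthogonal map that fixes the target pointwise, so the orthogonal complement of the target lies in one eigenspace of $M_{pHd}$.

For a subspace $V$ of dimension $d\in\{1,\ldots,p-1\}$, put
$$s=\|\Pi_VX\|^2,\qquad t=\|\Pi_{V^\perp}X\|^2,\qquad u=s+t .$$

**Definition 1.** A *relation* of degree $N$ is a nonzero polynomial $Q$ in two variables, of total degree $N$, such that $E(u^N)<\infty$ and $E\{Q(s,t)|s\}=0$. The *index* $m$ of $X$ is the least degree of a relation, with $m=\infty$ if there is none.

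A relation of degree one says that $E(t|s)$ is affine in $s$, which is (1.1). In general, the index can be computed from
$$\theta(z)=\frac{\Gamma(p/2)\,E(u^z)}{\Gamma(p/2+z)} .$$

**Lemma 1.** *Suppose $E(u^N)<\infty$. A relation of degree at most $N$ exists if and only if there are real polynomials $P_0,\ldots,P_N$, not all zero, with $\deg P_l\le l$, such that*
$$\sum_{l=0}^N P_l(z)\,\theta(z+l)=0 \tag{2.1}$$
*for all imaginary $z$. In particular, $m$ does not depend on $V$ or $d$. If all moments of $X$ are finite, it is equivalent to require* (2.1) *for all real $z>0$.*

Relations are analogous to polynomial Stein operators, whose existence Azmoodeh, Gasbarra and Gaunt (2022) characterized by a differential equation for the characteristic function. For the use of conditional moments to characterize spherical distributions, see Cambanis, Huang and Simons (1981) and Bryc (1988).

**Theorem 1.** *Let $G\sim N(0,I_p)$. Each distribution below is understood to be rescaled to have identity covariance matrix.*

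*(a) $m=1$ if and only if $X$ is in the quadratic variance ellipticity family.*

*(b) If $X$ is a mixture of $N(0,v_jI_p)$, $j=1,\ldots,J$, with distinct $v_j>0$ and positive weights, then $m=J$.*

*(c) Let $X=\xi^{1/2}G$, where $\xi$ is independent of $G$ and has density proportional to $v^{\lambda-1}\exp\{-(\chi/v+\psi v)/2\}$ on $(0,\infty)$. Here $\psi>0$, $\chi\ge0$, and $\lambda>0$ if $\chi=0$. Then $m=2$.*

*(d) Let $X$ have density proportional to $\exp(-\|x\|^{2\kappa})$, $\kappa>0$. If $\kappa=r_1/r_2$ with coprime positive integers $r_1,r_2$, then $m=r_1+r_2-1$. If $\kappa$ is irrational, then $m=\infty$.*

*(e) Let $X=e^{\sigma\zeta}X_0$, where $\sigma>0$, $\zeta\sim N(0,1)$ is independent of $X_0$, and $X_0$ satisfies* (A) *with all moments finite. Then $m=\infty$.*

By (d) or (e), there are distributions of infinite index arbitrarily close to the normal.

## 3. The Best Method of Order Below $2m$

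Fix the distribution of $X$. A *method of order $k$* for the central mean subspace is any map from the moments $E\{Yq(X)\}$, $q\in\mathcal P_k$, to a subspace of $\mathbb R^p$. For the central subspace, the input is the distribution of $Y$ together with the functions $E\{q(X)|Y=\cdot\}$, $q\in\mathcal P_k$. The map can depend on the distribution of $X$ and need not be continuous. It is *Fisher consistent* if its value lies in the target for every response.

Let $\Gamma_k$ be the set of unit vectors $\gamma$ for which the input is unchanged when $X$ is replaced by $H_\gamma X$, and define
$$\mathcal O_k=\{\mathrm{span}(\Gamma_k)\}^\perp .$$
Every unit vector orthogonal to the target belongs to $\Gamma_k$, so $\mathcal O_k$ is a Fisher consistent method of order $k$. However, $\Gamma_k$ also contains every *symmetric direction*, meaning every $\gamma$ such that $H_\gamma$ leaves the regression unchanged. We show that below order $2m$ this loss cannot be avoided.

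For a subspace $V$ with $1\le\dim V<p$, let
$$\mathcal N_k(V)=\{q\in\mathcal P_k:E(q(X)|\Pi_VX)=0\}.$$
Let $\mathcal L_k(V)$ be the space of linear functionals on $\mathcal P_k$ that vanish on the constants and on $\mathcal N_k(V)$.

**Lemma 2.** *(a) The space $\mathcal L_k(V)$ has a basis of the form $\ell_i(q)=E\{q(X)g_i(X)\}$, where $|g_i|\le2$, $E\{g_i(X)\}=0$, and $g_i(x)$ depends only on $\eta_i^{\mathsf T}x$ for some $\eta_i\in V$.*

*(b) If $k<2m$, then $\mathcal L_k(V)$ contains every linear functional that vanishes on the constants and is invariant under the orthogonal maps fixing $V$ pointwise.*

Part (a) is a form of the standard device of matching moments by a bounded perturbation. Part (b) says that, below order $2m$, symmetry is the only linear constraint that dimension reduction places on the centered moments.

For the central subspace, call a response *$\epsilon$-weak* if $|E\{q(X)|Y\}-E\{q(X)\}|\le\epsilon E|q(X)|$ almost surely, for all $q\in\mathcal P_k$. This holds if the density of $(X,Y)$ relative to the product of its marginals is within $\epsilon$ of one.

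**Theorem 2.** *Suppose $k<2m$.*

*(a) For every response, every Fisher consistent method of order $k$ for the central mean subspace returns a subspace of $\mathcal O_k$. Moreover, with $\alpha=E(XY)$,*
$$\mathcal O_2=\mathrm{span}(\alpha,\ M_{pHd}\,\alpha,\ \ldots,\ M_{pHd}^{p-1}\alpha). \tag{3.1}$$

*(b) There is $\epsilon>0$, depending only on $k$ and the distribution of $X$, such that for every $\epsilon$-weak response, every Fisher consistent method of order $k$ for the central subspace returns a subspace of $\mathcal O_k$.*

The space (3.1) is the one estimated by IHT. Hence, outside Luo's family, IHT is the largest Fisher consistent second-order method for the central mean subspace. More generally, suppose that
$$E(Y|X)=f(|\beta_1^{\mathsf T}X|,\ldots,|\beta_d^{\mathsf T}X|) \tag{3.2}$$
with $\beta_1,\ldots,\beta_d$ orthonormal. Then $\Gamma_k$ contains a basis of $\mathbb R^p$, and every method in part (a) returns $\{0\}$, however strong the signal.

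Some restriction is necessary in (b). Among responses in $\{0,1\}$ with the same mean, $Y=1(|X_1|>c)$ uniquely maximizes $E(X_1^2|Y=1)$, so its second moments determine it. Theorem 4 below removes the restriction for polynomial kernels.

Theorem 6 of Luo (2018) concerns predictors in the family (1.1) with $E\|X\|^4/p^2\to1$. It states that unadjusted DR is consistent for all large $p$, provided that $d$ is bounded and the signal strengths within the central subspace are comparable. The next result shows that membership in the family cannot be relaxed.

**Corollary 1.** *Suppose $m>1$. For every subspace $V$ with $1\le\dim V<p$, there is a binary response with $\mathcal S_{Y|X}=V$ and $M_{DR}=c(\Pi_V+4\Pi_{V^\perp})$ for some $c>0$.*

The signal strengths within $V$ are equal, yet the leading eigenspace is $V^\perp$, however large $p$ is. The constant $c$ may be small, so the corollary does not exclude results that assume an absolute lower bound on the signal.

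## 4. An Adjusted pHd of Order $2m$

A relation gives a statistic that vanishes in every irrelevant direction. To be useful, the statistic must not vanish identically in a relevant direction as well. The next lemma shows that a relation of the least degree already achieves this.

**Lemma 3.** *Suppose $p\ge3$ and $m<\infty$, and take $\dim V=p-1$. There is a relation $Q$ of degree $m$ such that $E\{Q(s,t)|t\}$ is not almost surely zero.*

Fix such a $Q$, which depends only on the distribution of $X$. For a unit vector $\gamma$, put
$$q_\gamma(x)=Q\{\|x\|^2-(\gamma^{\mathsf T}x)^2,(\gamma^{\mathsf T}x)^2\},\qquad \tau(\gamma)=E\{Yq_\gamma(X)\}.$$
For example, for a mixture of $N(0,v_1I_p)$ and $N(0,v_2I_p)$,
$$q_\gamma(x)=\tfrac13(\gamma^{\mathsf T}x)^4-(v_1+v_2)(\gamma^{\mathsf T}x)^2+v_1v_2 .$$

Let $\mathcal T$ be the orthogonal complement of the span of all unit eigenvectors $\gamma$ of $M_{pHd}$ with $\tau(\gamma)=0$. Given a random sample of size $n$, replace the expectations in $M_{pHd}$ and $\tau$ by sample averages. From an orthonormal eigenbasis of $\hat M_{pHd}$, keep the vectors with $|\hat\tau|>n^{-1/4}$, and let $\hat{\mathcal T}$ be their span. This requires neither $d$ nor a search over subsets.

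**Theorem 3.** *Suppose $p\ge3$ and $m<\infty$. Then $\mathcal T$ is a Fisher consistent method of order $2m$ for the central mean subspace.*

*Fix $1\le d<p$ and orthonormal $\beta_1,\ldots,\beta_d$. Let $\mathcal F$ be the space of regression functions* (3.2) *with finite norm $E\{|f|(1+\|X\|^{2m})\}$. For every $f$ outside a finite union of closed hyperplanes in $\mathcal F$,*
$$\mathcal T=\mathcal S_{E(Y|X)}=\mathrm{span}(\beta_1,\ldots,\beta_d).$$
*For such $f$, if $E\{Y^2(1+\|X\|^{4m})\}<\infty$, then $\|\Pi_{\hat{\mathcal T}}-\Pi_{\mathcal T}\|=O_P(n^{-1/2})$.*

The transition is therefore abrupt. In the models (3.2), Fisher consistent methods of order $2m-1$ recover nothing. One method of order $2m$ recovers the whole target for an open dense set of regression functions.

## 5. Lower Bounds When the Dimension Is Small or Known

Theorem 2 requires Fisher consistency for targets of every dimension. One might require it only for small targets. For kernel matrices that are polynomial in the moments, as are those of pHd and the sliced versions of SAVE and DR, the lower bound persists.

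**Theorem 4.** *Suppose $k<2m$ and $D\ge1$. Let $K$ be a $p\times p$ matrix whose entries are polynomials of degree at most $D$ in the moments $E\{Yq(X)\}$, $q\in\mathcal P_k$. Suppose that the column space of $K$ lies in $\mathcal S_{E(Y|X)}$ whenever the latter has dimension at most $D$. Then, for every response, the column space of $K$ lies in $\mathcal O_k$.*

*The same holds for $\mathcal S_{Y|X}$ if the response takes finitely many values with fixed positive probabilities, and $K$ is a polynomial of degree at most $D$ in the moments $E\{q(X)|Y=j\}$.*

No weakness of the signal is assumed, and $p$ can be arbitrarily large. With $D=1$, the theorem says that outside Luo's family, a linear correction of $M_{pHd}$ that is valid for all targets of dimension at most one must vanish in every model (3.2).

The bound on the degree is sharp for $D\le p-2$. Let $\varphi$ be the characteristic polynomial of $M_{pHd}$, and let $K=\varphi^{(p-D-1)}(M_{pHd})$. This symmetric matrix has degree $D+1$. It vanishes on every eigenspace of dimension at least $p-D$, and so is valid for targets of dimension at most $D$. If $M_{pHd}=\lambda I_p+c\beta_1\beta_1^{\mathsf T}$, then
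$$K=(p-D-1)\frac{(p-1)!}{(D+1)!}\,c^{D+1}\beta_1\beta_1^{\mathsf T},$$
so $K$ detects a symmetric single index whenever $c\neq0$.

Now suppose that $d$ is known, as in Luo (2018), and allow arbitrary methods. Call a regression *separated* if the orthogonal complement of the target is an eigenspace of $M_{pHd}$. If $p>2d$, this eigenspace is recognized by its dimension, which is the idea of Luo, Wang and Tsai (2009). Under (A) and (1.1), it is recognized by its eigenvalue for every $d$; see Section 6. The next theorem concerns the remaining case.

**Theorem 5.** *Let $p/2\le d<p$. Suppose either that $k<2m$, or that $k$ is arbitrary and $X$ is a finite scale mixture of at least two distinct normals. Then there are responses $Y$ and $Y'$, each uniform on $\{-1,1\}$, with the following properties.*

*(a) $E\{q(X)|Y=y\}=E\{q(X)|Y'=y\}$ for $y=\pm1$ and all $q\in\mathcal P_k$.*

*(b) Their central subspaces $\mathcal S$ and $\mathcal S'$ have dimension $d$, and $\mathcal S^\perp$ is orthogonal to $\mathcal S'^\perp$.*

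*(c) Both $\mathcal S^\perp$ and $\mathcal S'^\perp$ are eigenspaces of each of the common matrices $M_{pHd}$, $M_{SAVE}$ and $M_{DR}$.*

*If also $E\|X\|^{2k}<\infty$, then for any $\eta>0$ the pair can be chosen so that the following holds. For all large $n$, every estimator computed from the two slice sizes and the within-slice sample moments of order at most $k$ has, under one of the two models, projection error at least $1/2$ with probability at least $1/2-\eta$.*

When $p=2d$, the two central subspaces are orthogonal. For a contaminated normal predictor with $p\ge3$, fourth moments suffice for generic models (3.2), by Theorem 3. Yet when $p\le2d<2p$, no finite order suffices for all separated models.

This failure at all orders is not shared by every distribution with $m>1$. Suppose that the density $w$ is power exponential with integer shape $\kappa$. Then
$$q_1=\partial_1(x_1x_2^2w)/w,\qquad q_2=\partial_2(x_1^2x_2w)/w$$
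are polynomials of degree $2\kappa+2$, with $q_i\in\mathcal N_{2\kappa+2}(e_i^\perp)$ and $q_1-q_2=x_2^2-x_1^2$. Given a pair as in Theorem 5 with $k=2\kappa+2$, choose coordinates with $e_1\perp\mathcal S$ and $e_2\perp\mathcal S'$. Then $E\{Y(X_2^2-X_1^2)\}=0$, contradicting (c). We do not have a complete description of the distributions for which some finite order suffices under separation alone.

## 6. Eigenvalue Selection in the Quadratic Variance Family

Here $X$ is any member of the family (1.1) with finite fourth moments, including the uniform distribution on a sphere. Luo (2018) left two questions about this family.

The first is whether the bound $\delta<1/(d+2)$ can be lowered. A known formula shows that it cannot. For the standardized multivariate $t$ distribution with $\nu$ degrees of freedom, the conditional variance in (1.1) is $(\nu-2+\|\beta^{\mathsf T}X\|^2)/(\nu+d-2)$; see Ding (2016). This distribution therefore belongs to the family, contrary to a remark in Luo (2018), and $\delta\uparrow1/(d+2)$ as $\nu\downarrow4$.

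The second concerns the selection of eigenvalues. Put
$$\rho=\frac12-\frac{p(p+2)}{2E\|X\|^4}.$$
Then $\rho\ge-1/p$, with equality only for the sphere, and Luo's formula for $\delta$ reads $\delta=\rho/(1+d\rho)$. Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $M_{pHd}$. Call a proper subset $A$ of $\{1,\ldots,p\}$ a *solution* if
$$\lambda_j=\frac{\rho}{1+|A|\rho}\sum_{i\in A}\lambda_i\quad\text{for all }j\notin A. \tag{6.1}$$
Theorem 2 of Luo (2018) shows that a $d$-dimensional central mean subspace is spanned by eigenvectors indexed by a solution $A_0$ of size $d$. Luo conjectured that, if $M_{pHd}\ne0$ and the solution of size $d$ is not unique, then for some smaller size there is a unique solution, which is a subset of $A_0$.

**Theorem 6.** *Let $1\le d<p$. The conjecture holds for all regressions with a $d$-dimensional central mean subspace, unless $X$ is uniform on a sphere and $p\le2d$. In each of these exceptional cases, there is such a regression with $M_{pHd}\neq0$, two solutions of size $d$, and no smaller solution.*

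## Appendix

*Proof of Lemma 1.* Put $a=d/2$ and $b=(p-d)/2$. The ratio $s/u$ has the Beta$(a,b)$ distribution and is independent of $u$. Hence, for imaginary $z$, $i+j=l$, and a polynomial $c$ of degree at most $N-l$,
$$E\{c(u)s^{z+i}t^j\}=\frac{\Gamma(a+z)}{\Gamma(a)}\,(a+z)_i(b)_j\,\frac{\Gamma(p/2)E\{c(u)u^{z+l}\}}{\Gamma(p/2+z+l)} . \tag{A.1}$$

By uniqueness of Fourier transforms, applied to $\log s$, we have $E(Q|s)=0$ if and only if $E(Qs^z)=0$ for all imaginary $z$. For $Q=\sum c_{ij}s^it^j$, formula (A.1) turns this condition into (2.1), with
$$P_l(z)=\sum_{i+j=l}c_{ij}(b)_j(a+z)_i .$$
The polynomials $(a+z)_i$, $i\le l$, form a basis of the polynomials of degree at most $l$. Thus $Q\mapsto(P_0,\ldots,P_N)$ is a linear bijection onto the tuples with $\deg P_l\le l$.

If all moments are finite, the left side of (2.1) is analytic for $\mathrm{Re}\,z>0$ and continuous for $\mathrm{Re}\,z\ge0$. The last assertion follows from the reflection principle and the identity theorem. ∎

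*Proof of Theorem 1.* The index is unchanged by rescaling $X$.

(a) There is no relation of degree zero. In a relation of degree one, the coefficient of $t$ is nonzero because $s$ is not constant. So $m=1$ if and only if $E(t|s)$ is affine in $s$. For a unit vector $\gamma\perp V$, we have $E(t|s)=(p-d)\,\mathrm{var}(\gamma^{\mathsf T}X|\Pi_VX)$. Taking expectations determines the intercept and gives (1.1).

(b) For $q\in\mathcal P_k$ and $x\in V$, define the polynomial $q^{[v]}(x)=E\{q(x+v^{1/2}\Pi_{V^\perp}G)\}$. If the mixing weights are $\pi_j$, then $q\in\mathcal N_k(V)$ if and only if
$$\sum_j\pi_jv_j^{-d/2}e^{-\|x\|^2/(2v_j)}q^{[v_j]}(x)=0\quad\text{for all }x\in V.$$
Comparing rates of decay along each ray shows that
$$q\in\mathcal N_k(V)\iff q^{[v_1]}=\cdots=q^{[v_J]}=0 . \tag{A.2}$$
For $Q=\sum c_{il}s^it^l$, this says that the polynomial $\sum c_{il}(b)_l\,s^i(2v)^l$ in $(s,v)$ is divisible by $\prod_j(v-v_j)$. This polynomial has the same degree as $Q$. So the least degree is $J$, and the relation of that degree is unique up to a factor.

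(c) Here $\theta(z)=2^zE(\xi^z)$. Integrating the derivative of $v^{z+\lambda+1}\exp\{-(\chi/v+\psi v)/2\}$ over $(0,\infty)$ gives
$$\chi\,\theta(z)+(z+\lambda+1)\,\theta(z+1)-(\psi/4)\,\theta(z+2)=0 .$$
So $m\le2$. If $m=1$, then $\theta(z+1)/\theta(z)=-P_0/P_1(z)$ is bounded as $z\to\infty$. The moments of $\xi$ then grow at most geometrically, which is impossible because $\xi$ is unbounded.

(d) With $x=z+p/2$, the function $\theta(z)$ is proportional to $\Theta(x)=\Gamma(x/\kappa)/\Gamma(x)$. We regard the $P_l$ as polynomials in $x$. As $x\to\infty$,
$$\Theta(x+l)/\Theta(x)\sim\kappa^{-l/\kappa}x^{l/\kappa-l}. \tag{A.3}$$
If $\kappa$ is irrational, these exponents are distinct modulo one. The nonzero terms in (2.1) then have different orders of growth and cannot cancel. So $m=\infty$.

Let $\kappa=r_1/r_2$. Then
$$\frac{\Theta(x+r_1)}{\Theta(x)}=\frac{A(x)}{B(x)},\qquad A(x)=\kappa^{-r_2}\prod_{j=1}^{r_2-1}(x+j\kappa),\quad B(x)=\prod_{j=1}^{r_1-1}(x+j).$$
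Replacing $x$ by $x+r_2-1$ gives
$$B(x+r_2-1)\,\Theta(x+r_1+r_2-1)-A(x+r_2-1)\,\Theta(x+r_2-1)=0 .$$
This satisfies the degree restrictions in Lemma 1, so $m\le r_1+r_2-1$.

Conversely, take any identity (2.1), and group its terms by the residue $i$ of $l$ modulo $r_1$. Each group is a rational function times $\Theta(x+i)$. The exponents in (A.3) for $i=0,\ldots,r_1-1$ are distinct modulo one, so each group vanishes separately.

Choose a group with a nonzero coefficient, and let $l$ be its smallest index with $P_l\ne0$. The group has another nonzero coefficient, so $l+r_1\le N$. Also,
$$P_l(x)=-\sum_{j\ge1}P_{l+jr_1}(x)\prod_{i=0}^{j-1}\frac{A(x+l+ir_1)}{B(x+l+ir_1)}$$
as rational functions. By coprimality, $A(x+l)$ has $r_2-1$ distinct roots, none of them an integer. The denominators have only integer roots. Hence $P_l$ vanishes at $r_2-1$ points, and $l\ge\deg P_l\ge r_2-1$. Therefore $N\ge r_1+r_2-1$.

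(e) We have $E(u^z)=e^{2\sigma^2z^2}E\|X_0\|^{2z}$, and the second factor is log-convex in $z$. Thus $\theta(z+1)/\theta(z)\ge c\,e^{4\sigma^2z}/(z+p/2)$ for $z>0$ and some $c>0$. The last nonzero term of (2.1) dominates all the others as $z\to\infty$, so (2.1) cannot hold. ∎

*Proof of Lemma 2.* (a) Consider the functionals
$$q\mapsto\mathrm{cov}\{q(X),\cos(\eta^{\mathsf T}X+c)\},\qquad \eta\in V,\ c\in\mathbb R .$$
By uniqueness of Fourier transforms, they all vanish at $q$ if and only if $E\{q(X)|\Pi_VX\}$ is constant. Their common null space is therefore $\mathbb R+\mathcal N_k(V)$. As $\mathcal P_k$ is finite-dimensional, they span $\mathcal L_k(V)$. Select a basis from them, and let the $g_i$ be the corresponding centered cosines.

(b) Let $q\in\mathcal N_k(V)$, and let $\bar q$ be its average over the orthogonal maps fixing $V$ pointwise. An invariant functional takes the same value at $q$ and $\bar q$, so it suffices to prove $\bar q=0$.

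We have $\bar q\in\mathcal N_k(V)$, and $\bar q(X)$ is a polynomial in $Z=\Pi_VX$ and $t$. Expanding in spherical harmonics on $V$ gives
$$\bar q(X)=\sum_h h(Z)\,Q_h(s,t),\qquad \deg h+2\deg Q_h\le k .$$
Here $h$ ranges over homogeneous harmonic polynomials that are orthonormal on the unit sphere of $V$. When $\dim V=1$, these are the constant and the coordinate function.

The vector $Z/\|Z\|$ is uniform on that sphere and independent of $(s,t)$. Multiplying by $h(Z/\|Z\|)$ and conditioning on $s$ yields $s^{(\deg h)/2}E(Q_h|s)=0$. Since $s>0$ almost surely and $\deg Q_h\le k/2<m$, every $Q_h$ is zero. ∎

*Proof of Theorem 2.* Fix $\gamma\in\Gamma_k$ and take $V=\gamma^\perp$. The only orthogonal maps fixing $V$ pointwise are $I_p$ and $H_\gamma$. It suffices to construct a response $Y'$ that gives the same input as $Y$ and whose target lies in $V$. Fisher consistency at $Y'$ then forces the output to be orthogonal to $\gamma$.

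(a) The functional $\ell(q)=\mathrm{cov}\{Y,q(X)\}$ vanishes on constants and is invariant under $H_\gamma$. By Lemma 2, $\ell=\sum c_i\ell_i$ for some numbers $c_i$. Take $Y'=E(Y)+\sum c_ig_i(X)$.

For $k=2$, a unit vector belongs to $\Gamma_2$ if and only if it is an eigenvector of $M_{pHd}$ orthogonal to $\alpha$. Thus $\mathcal O_2$ is spanned by the projections of $\alpha$ onto the eigenspaces of $M_{pHd}$. Each of these projection matrices is a polynomial in $M_{pHd}$ of degree less than $p$, and (3.1) follows.

(b) Choose $q_i\in\mathcal P_k$ with $\ell_j(q_i)=1(i=j)$, and put $\epsilon=\{2\sum_iE|q_i(X)|\}^{-1}$. By rotating these choices, the same $\epsilon$ serves for all $\gamma$.

Let $c_i(y)=E\{q_i(X)|Y=y\}-E\{q_i(X)\}$. By Lemma 2, for almost every $y$,
$$E\{q(X)|Y=y\}-E\{q(X)\}=\sum_ic_i(y)\ell_i(q),\qquad q\in\mathcal P_k .$$
If $Y$ is $\epsilon$-weak, then $1+\sum c_i(y)g_i(x)\ge0$. Let $(X,Y')$ have this density relative to the product of the distributions of $X$ and $Y$. Its marginals are correct because $E\{c_i(Y)\}=E\{g_i(X)\}=0$. Its inverse moments up to order $k$ agree with those of $Y$, and $Y'$ depends on $X$ only through $\Pi_VX$. ∎

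*Proof of Corollary 1.* We first give a construction that is also used for Theorem 5. Let $\ell\in\mathcal L_k(V)$ satisfy $\ell(x)=0$ and $\ell(xx^{\mathsf T})=L$, entrywise, where $V^\perp$ is an eigenspace of $L$. By Lemma 2(a), $\ell(q)=E\{q(X)g(X)\}$ for a bounded, centered function $g$ of $\Pi_VX$.

For small $\epsilon>0$, define
$$P(Y=y|X)=\{1+y\epsilon g(X)\}/2,\qquad y=\pm1 . \tag{A.4}$$
Then $Y$ is uniform on $\{-1,1\}$, and $E\{q(X)|Y=y\}=E\{q(X)\}+y\epsilon\ell(q)$. Consequently,
$$M_{pHd}=\epsilon L,\qquad M_{SAVE}=\epsilon^2L^2,\qquad M_{DR}=2\epsilon^2L^2 . \tag{A.5}$$
The space $\mathcal S_{Y|X}^\perp$ contains $V^\perp$ and lies in one eigenspace of $L$. Hence $\mathcal S_{Y|X}=V$.

For the corollary, take $k=2$ and define $\ell$ by $\ell(1)=0$, $\ell(x)=0$ and $L=\Pi_V+2\Pi_{V^\perp}$. Since $2<2m$, Lemma 2(b) gives $\ell\in\mathcal L_2(V)$. ∎

*Proof of Lemma 3.* Here $a=(p-1)/2>b=1/2$. Define the homogeneous Jacobi polynomials
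$$h_l(s,t)=\sum_{i+j=l}\binom li\frac{(-1)^js^it^j}{(a)_i(b)_j}.$$
The polynomial $h_l(s,1-s)$ has degree exactly $l$. Hence the products $u^jh_l$, $j+l\le m$, form a basis of the space $\mathcal Q$ of polynomials in $(s,t)$ of degree at most $m$.

For $Q\in\mathcal Q$ and imaginary $z$, set
$$\Phi Q(z)=\frac{\Gamma(a)E(Qs^z)}{\Gamma(a+z)},\qquad \Psi Q(z)=\frac{\Gamma(b)E(Qt^z)}{\Gamma(b+z)} .$$
Then $\ker\Phi=\{Q:E(Q|s)=0\}$ and $\ker\Psi=\{Q:E(Q|t)=0\}$.

The Chu–Vandermonde identity states that
$$\sum_{i=0}^l(-1)^i\binom li\frac{(a+z)_i}{(a)_i}=\frac{(-z)_l}{(a)_l}.$$
Combine it with (A.1), and with the version of (A.1) in which $s$ and $t$ are exchanged. This gives
$$\Phi\{c(u)h_l\}=\frac{(-1)^l}{(a)_l}\,C(z),\qquad \Psi\{c(u)h_l\}=\frac{1}{(b)_l}\,C(z), \tag{A.6}$$
where
$$C(z)=(-z)_l\,\frac{\Gamma(p/2)E\{c(u)u^{z+l}\}}{\Gamma(p/2+z+l)}.$$
If $C$ vanishes identically, Fourier uniqueness gives $c(u)=0$ almost surely, and so $c=0$ by (A). Therefore
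$$\text{no nonzero polynomial }c(u)h_l\text{ belongs to }\ker\Phi\text{ or }\ker\Psi . \tag{A.7}$$

Let $T$ be the linear operator on $\mathcal Q$ that multiplies $u^jh_l$ by $\omega_l=(-1)^l(a)_l/(b)_l$. By (A.6), $\Psi=\Phi T$. Since $a>b$, the numbers $|\omega_l|$ are strictly increasing. So $T$ is diagonalizable, and each of its eigenvectors has the form $c(u)h_l$.

If the lemma fails, then $\ker\Phi\subseteq\ker\Psi$. For $Q\in\ker\Phi$ we then have $\Phi TQ=\Psi Q=0$, so $\ker\Phi$ is invariant under $T$. This space is nonzero by the definition of $m$, and therefore contains an eigenvector of $T$. That contradicts (A.7). ∎

*Proof of Theorem 3.* A unit vector $\gamma$ orthogonal to $\mathcal S_{E(Y|X)}$ is an eigenvector of $M_{pHd}$. It also satisfies $\tau(\gamma)=0$, because $E(Y|X)$ is a function of $\Pi_{\gamma^\perp}X$ and $q_\gamma\in\mathcal N_{2m}(\gamma^\perp)$. This proves Fisher consistency.

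Take $\beta_i=e_i$. Under (3.2), $M_{pHd}$ is diagonal, with entries $\lambda_i=E\{f\cdot(X_i^2-1)\}$, and $\lambda_{d+1}=\cdots=\lambda_p$. Consider the following continuous linear functionals of $f\in\mathcal F$:
$$\lambda_i-\lambda_j\quad(1\le i<j\le d+1),\qquad \tau(e_i)\quad(1\le i\le d).$$

None is identically zero. Indeed, take $t=X_i^2$. Then $2E(X_j^2-X_i^2|X_i)=E(h_1|t)$ is a nonzero function of $|X_i|$ by (A.7). Likewise, $E\{q_{e_i}(X)|X_i\}$ is a nonzero function of $|X_i|$ by Lemma 3. In either case, taking $f$ to be the sign of that function gives a nonzero value.

Suppose that $f$ lies outside the kernels of these functionals. The eigenspaces of $M_{pHd}$ are then the lines through $e_1,\ldots,e_d$, where $\tau\ne0$, and $\mathrm{span}(e_{d+1},\ldots,e_p)$, where $\tau=0$. Thus $\mathcal T=\mathrm{span}(e_1,\ldots,e_d)$. Fisher consistency and (3.2) show that this is the central mean subspace.

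Under the additional moment condition, $\|\hat M_{pHd}-M_{pHd}\|$ and $\sup_{\|\gamma\|=1}|\hat\tau(\gamma)-\tau(\gamma)|$ are $O_P(n^{-1/2})$, since both are controlled by finitely many sample averages. By standard eigenspace perturbation (Davis and Kahan (1970)), $d$ sample eigenvectors are within $O_P(n^{-1/2})$ of $\pm e_1,\ldots,\pm e_d$. The others are within $O_P(n^{-1/2})$ of the unit sphere of $\mathcal T^\perp$. As $\tau$ is even and Lipschitz on the unit sphere, $|\hat\tau|$ has positive limits along the first group and is $O_P(n^{-1/2})$ along the second. With probability tending to one, the threshold selects exactly the first group. ∎

*Proof of Theorem 4.* Fix a response and $\gamma\in\Gamma_k$, and apply Lemma 2 with $V=\gamma^\perp$.

For the central mean subspace, write $\mathrm{cov}\{Y,q(X)\}=\sum c_i\ell_i(q)$. For a vector $w=(w_i)$, let $F(w)$ be the value of $\gamma^{\mathsf T}K$ at the response $E(Y)+\sum w_ic_ig_i(X)$. This is a polynomial in $w$ of degree at most $D$.

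If $w$ has at most $D$ nonzero entries, the target of this response lies in the span of at most $D$ of the vectors $\eta_i$, all orthogonal to $\gamma$. Hence $F(w)=0$. Every monomial of degree at most $D$ involves at most $D$ variables, so all coefficients of $F$ vanish. Setting $w=(1,\ldots,1)$ gives $\gamma^{\mathsf T}K=0$ at the original response.

For a response with probabilities $\pi_j$, write $E\{q(X)|Y=j\}-E\{q(X)\}=\sum_ic_{ij}\ell_i(q)$. Then $\sum_j\pi_jc_{ij}=0$ for each $i$. Let $F(w)$ be $\gamma^{\mathsf T}K$ evaluated with $c_{ij}$ replaced by $w_ic_{ij}$. For small $w$, these are the moments of the response defined by
$$P(Y'=j|X)=\pi_j\Big\{1+\sum_iw_ic_{ij}g_i(X)\Big\}.$$
So $F$ vanishes near the origin on every coordinate subspace of dimension at most $D$. Again $F=0$. ∎

*Proof of Theorem 5.* Take an orthogonal decomposition $\mathbb R^p=V_1\oplus V_2\oplus V_3$ with $\dim V_1=\dim V_2=p-d$. The space $V_3$ may be zero. Choose $0<v_1<v_2<v_*$, where in the mixture case $v_1$ and $v_2$ are two of the component variances. Let
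$$G_1\sim N(0,\ v_1\Pi_{V_1}+v_2\Pi_{V_2}+v_*\Pi_{V_3}),\qquad G_0\sim N(0,v_1I_p),$$
and define $\ell(q)=E\{q(G_1)\}-E\{q(G_0)\}$.

We claim that $\ell\in\mathcal L_k(V_i^\perp)$ for $i=1,2$. If $k<2m$, this follows from Lemma 2(b). In the mixture case, let $q\in\mathcal N_k(V_i^\perp)$. For each of $G_0$ and $G_1$, the component in $V_i$ is independent of the rest, and is spherical normal with variance $v_1$ or $v_2$. Integrating over that component and using (A.2) gives $E\{q(G_0)\}=E\{q(G_1)\}=0$. This proves the claim.

We have $\ell(x)=0$ and
$$L=\ell(xx^{\mathsf T})=(v_2-v_1)\Pi_{V_2}+(v_*-v_1)\Pi_{V_3}.$$
Both $V_1$ and $V_2$ are eigenspaces of $L$ and of $L^2$. Apply (A.4) with $V=V_1^\perp$ and with $V=V_2^\perp$, using the same $\epsilon$. Together with (A.5), this proves (a)–(c).

For the last assertion we use Prohorov's theorem, as stated in Bally and Caramellino (2016). If independent and identically distributed random vectors have a finite nonsingular covariance matrix, and some partial sum has a nonzero absolutely continuous component, then their standardized sums converge to the normal distribution in total variation.

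Let $W(x)$ be the vector of all monomials of degrees $1,\ldots,k$. No nontrivial linear combination of its entries is constant. Hence $\mathrm{var}\{W(X)\}$ is nonsingular, and the partial derivatives of $W$, taken over all points, span the whole space. For some $N$, the polynomial map $(x_1,\ldots,x_N)\mapsto\sum W(x_i)$ therefore has a surjective derivative at one point, and hence almost everywhere. It thus sends absolutely continuous distributions to absolutely continuous distributions. So, for small $\epsilon$, Prohorov's theorem applies to $W(X)$ within each slice of either model.

The slice sizes have the same distribution under the two models, and tend to infinity in probability. Given these sizes, the two within-slice sums are independent, and by (a) their means are the same under both models. After a common centering and scaling, they converge in total variation to centered normal distributions. As $\epsilon\to0$, all the limiting covariance matrices tend to $\mathrm{var}\{W(X)\}$. We can therefore fix $\epsilon$ so that, for all large $n$, the two distributions of the whole statistic are within $2\eta$ in total variation.

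Since $\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|=1$, no estimate has error less than $1/2$ for both targets. The two error probabilities thus sum to at least $1-2\eta$. ∎

*Proof of Theorem 6.* Write $M=M_{pHd}$. A set $A$ solves (6.1) if and only if the eigenvalues outside $A$ have a common value $\mu$ and $(1+|A|\rho)\mu=\rho\{\mathrm{tr}(M)-(p-|A|)\mu\}$. This simplifies to
$$(1+p\rho)\,\mu=\rho\,\mathrm{tr}(M), \tag{A.8}$$
which does not involve $A$.

Let $\mu_0$ be the common value for $A_0$, and put $A_*=\{i:\lambda_i\ne\mu_0\}\subseteq A_0$. If $A_*$ were empty, (A.8) would give $\mu_0=0$ and $M=0$. So $A_*$ is nonempty.

Outside the exceptional cases, every solution of size at most $d$ has $\mu=\mu_0$. If $\rho>-1/p$, this follows from (A.8). If $p>2d$, it holds because the complements of $A$ and $A_0$ intersect. The solutions of size at most $d$ are thus exactly the sets of those sizes that contain $A_*$. Nonuniqueness at size $d$ implies $|A_*|<d$, and $A_*$ is the only solution of its own size. This proves the conjecture in these cases.

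Now let $X$ be uniform on the sphere of radius $p^{1/2}$, with $p\le2d$. Let $\Lambda$ be diagonal, with its first $p-d$ entries equal to one, its last $p-d$ entries equal to zero, and its other entries distinct and greater than one. Take
$$E(Y|X)=X^{\mathsf T}\Lambda X+c(X),\qquad c(x)=\sum_{i=1}^d i\,x_i^3 .$$

Suppose that this function depends only on $\Pi_VX$, and let $\gamma\perp V$ be a unit vector. The odd part $c$ is invariant under $H_\gamma$ on the sphere, and hence everywhere by homogeneity. So is the squared Frobenius norm of its Hessian, $36\sum_{i\le d}i^2x_i^2$. This forces $H_\gamma e_i=\pm e_i$ for $i\le d$, and invariance of $c$ forces the plus sign. Thus $V$ contains $e_1,\ldots,e_d$. The central mean subspace therefore exists and is their span.

The fourth moments of the uniform distribution give
$$M=\frac{2p}{p+2}\Big\{\Lambda-\frac{\mathrm{tr}(\Lambda)}{p}I_p\Big\}\neq0 .$$
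Both sides of (A.8) are zero, so $A$ is a solution exactly when the eigenvalues outside it are equal. Two eigenvalues have multiplicity $p-d$, and none has a larger multiplicity. Hence there are at least two solutions of size $d$, and none of smaller size. ∎
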